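\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
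\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\LR}{\textsc{lr}}
\newcommand{\TV}{\textsc{tv}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sym}{\operatorname{Sym}}

\title[Universality of SGD on polynomial timescales]{Universality of high-dimensional stochastic gradient descent on all polynomial timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online stochastic gradient descent (SGD) in dimension $d$, for losses that see the data through its projections onto delocalized parameter and ground truth vectors. For mixtures of product distributions, Gheissari and Jagannath showed that the ODE limit over $O(d)$ steps is universal and that its fluctuations are not. Our main result is that finitely many Gaussian moments make the whole training history universal, in total variation, on any prescribed polynomial timescale. This holds for every loss, every step-size schedule and every rotation-equivariant update rule, with up to $d^{1-\eta}$ parameter vectors, provided the noise distribution has a smooth component. At fixed width the number of moments we require is optimal.

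For plain SGD at fixed width we prove more. If $r-1$ moments match, then for the usual step-sizes and until the Gram matrix of the parameters degenerates, fluctuations are universal for almost $d^{r-2}$ steps and macroscopic behavior for almost $d^{r-1}$ steps. Both exponents are sharp. At the critical time $d^{r-2}$, SGD follows an explicit finite-dimensional Markov chain. For $r=3$ this identifies the non-universal diffusive limit.
\end{abstract}

\maketitle

\section{Introduction}
Most of what is known about stochastic gradient descent (SGD) in high dimensions has been proved for Gaussian data. Rotation invariance then reduces training to a Markov chain for the Gram matrix of the parameter and ground truth vectors. Over a number of steps proportional to the dimension $d$, these ``summary statistics'' follow an ordinary differential equation (ODE), and their fluctuations follow a stochastic differential equation (SDE) \cite{SS95,BGJ22}.

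The central predictions of the Gaussian theory, however, concern much longer times. A single-index model with information exponent $k_*\ge2$ is learned after about $d^{k_*-1}$ steps \cite{BGJ21}, and wide networks learn their features one after another over polynomially many steps \cite{RNWL25,BEVW25}. For most of this time the relevant overlaps are of order $d^{-1/2}$. The ODE is then at rest, and the duration and outcome of training are decided by effects that it does not see.

Gheissari and Jagannath \cite{GJ} asked how much of this theory is universal. They proved that the ODE limit is the same for all mixtures of product distributions with the same first two moments, if the initialization and ground truth vectors are delocalized. They also gave an example in which a third moment changes the SDE limit. Their delocalization estimate is a Gronwall bound. It lasts for $\eps d\log d$ steps and requires a smooth loss and a fixed number of parameter vectors. For a single neuron, Bruna, Pillaud-Vivien and Zweig \cite{BPZ23} conjectured that spherical SGD stays delocalized. Young \cite{Young26} proved this on linear timescales, and identified the longer horizons as the obstacle to treating higher information exponents.

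This leaves two questions. Do the long-time predictions of the Gaussian theory hold for other data? When they fail, what takes their place?

\subsubsection*{Our contributions}
Suppose that the first $r-1$ moments of the noise distribution are Gaussian.
\begin{itemize}
\item (All polynomial timescales) In Theorem~\ref{thm:main}, we bound the total variation distance between the entire training history and its Gaussian counterpart. The bound vanishes over $d^s$ steps, for models with $d^{1-\eta}$ parameter vectors, once $r$ exceeds an explicit function of $s$ and $\eta$. Nothing is assumed about the loss or the step-sizes. Gaussian theorems can therefore be transferred without reopening their proofs.
\item (Sharp timescales for SGD) In Theorem~\ref{thm:sgd}, we show that in the setting of \cite{GJ}, with a non-degenerate Gram matrix, universality of fluctuations ends at $d^{r-2}$ steps and macroscopic universality ends at $d^{r-1}$ steps. The contrast between the ODE and the SDE found in \cite{GJ} corresponds to $r=3$ and $n\asymp d$ steps.
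\item (The critical timescale) In Theorem~\ref{thm:corrected}, we give a finite-dimensional Markov chain that describes SGD at and beyond $d^{r-2}$ steps. In Theorem~\ref{thm:sde}, we deduce the exact SDE limit for skewed data.
\end{itemize}

Results of this type are known in random matrix theory as moment matching theorems \cite{TV11}. In learning, they give a precise form to the observation of \cite{RIG23} that SGD uses higher cumulants of the data later in training. Polynomial sample sizes for recovering a non-Gaussian direction appear in \cite{DH24} for algorithms with limited memory and in \cite{RBG25} for SGD. Those works concern one estimation problem, whereas we compare the laws of trajectories for all tasks at once.

\subsection{Setting}
As in \cite{GJ}, the samples are $X_\ell=\mu^{J_\ell}+Y_\ell\in\R^d$. The classes $J_\ell$ are i.i.d., the $\mu^a$ are class means, and the $Y_\ell$ are independent with law $\nu^{\otimes d}$. We write $\gamma=\cN(0,1)$, and a bar marks objects defined with $\gamma$ in place of $\nu$.

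\begin{assumption}\label{as:noise}
The law $\nu$ has all moments, and dominates a positive multiple of Lebesgue measure on some interval. For some $r\ge3$, its moments of order less than $r$ agree with those of $\gamma$.
\end{assumption}

Let $\kappa_r=\int y^r\,d(\nu-\gamma)$. This is the $r$th cumulant of $\nu$, and it may be zero. For example, the centered exponential law has $r=3$, and the standardized uniform and Laplace laws have $r=4$. The following definition extends SGD on the projective models of \cite{GJ}.

\begin{defn}\label{def:algorithm}
A \emph{projective algorithm} of width $k$ starts from $\Theta_0\in\R^{d\times k}$ and a random seed $\omega$ independent of $(Y_\ell)$. Its \emph{transcript} at time $\ell$ is
\[
\cT_\ell=\Big(\omega,\ \Theta_0^\top\Theta_0,\ \big(\Theta_{j-1}^\top Y_j,\ \|Y_j\|^2\big)_{j\le \ell}\Big)\,,
\]
and it updates by
\begin{equation}\label{eq:algorithm}
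\Theta_\ell=\Theta_{\ell-1}A_\ell+Y_\ell b_\ell^\top\,,
\end{equation}
where $A_\ell\in\R^{k\times k}$ and $b_\ell\in\R^k$ are arbitrary Borel functions of $\cT_\ell$.
\end{defn}

To see SGD in this form, let the columns of $\Theta$ be the first-layer weights, the class means and the ground truth vectors, where the last two never move. Put the classes and any label noise in the seed. All later layers, of whatever size, are then functions of the transcript. So are the training losses and the Gram matrix $G_\ell=\Theta_\ell^\top\Theta_\ell$. The definition also allows projection to the sphere, momentum, minibatches, iterate averaging and adaptive scalar step-sizes, at the cost of extra columns. It excludes coordinatewise operations on the first layer, as in Adam.

\begin{defn}\label{def:deloc}
A matrix $\Theta\in\R^{d\times k}$ is \emph{$\lambda$-delocalized} if its columns lie in a subspace of dimension at least $k$ whose orthogonal projection $P$ has $\max_iP_{ii}\le\lambda$.
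\end{defn}

Taking the trace shows that $\lambda\ge k/d$. A matrix with i.i.d.\ Gaussian entries is $\lambda$-delocalized with high probability for $\lambda=C(k+\log d)/d$. Random initializations are handled by conditioning on them.

\subsection{Universality on all polynomial timescales}
For $1/d\le\lambda\le1$, set
\begin{equation}\label{eq:E}
\cE_r(\lambda)=d\max_{a+2b\ge r}\lambda^{a/2}d^{-b/2}\ \le\ d\max\{\lambda^{r/2},d^{-r/4}\}\,,
\end{equation}
where $a,b$ range over nonnegative integers. Our main result is the following.

\begin{thm}[Universal transcript]\label{thm:main}
Let $\nu$ satisfy Assumption~\ref{as:noise} and fix $\eps>0$. For $d\ge d_0(\nu,r,\eps)$, every projective algorithm with a $\lambda$-delocalized initialization satisfies, for all $n\ge1$,
\[
d_{\TV}\big(\mathrm{Law}(\cT_n),\mathrm{Law}(\bar\cT_n)\big)\le d^{\eps}\sqrt n\,\cE_r(\lambda)\,.
\]
The same quantity bounds the probability that some $\Theta_\ell$, $\ell\le n$, is not $d^\eps\lambda$-delocalized.
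\end{thm}

Two cases deserve mention. If $\lambda=d^{-\eta}$, which permits a width of order $d^{1-\eta}$, the distance tends to zero over $d^s$ steps as soon as
\begin{equation}\label{eq:how-many}
r>\frac{s+2}{\min\{\eta,1/2\}}\,.
\end{equation}
If $\lambda=d^{-1+o(1)}$, it tends to zero for $n\le d^{\lceil r/2\rceil-2-\eps}$. This last exponent is sharp, by Proposition~\ref{prop:sharp} below. Some smoothness of $\nu$ is also needed, since for discrete $\nu$ the law of $\|Y_1\|^2$ is already singular to its Gaussian counterpart.

\subsubsection{Proof outline}
Two runs of a general algorithm can separate arbitrarily fast, so we compare likelihoods instead of paths. At each step the algorithm observes the norm of the noise and its projection onto the current span of the parameters. If that span is delocalized, the likelihood ratio of this observation to its Gaussian counterpart is $1+O(\cE_r(\lambda))$, up to factors $d^{o(1)}$. We prove this in Section~\ref{sec:projections}, with constants that do not depend on the width. The errors form a martingale, so they add up to $\sqrt n\,\cE_r(\lambda)$.

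As in \cite{GJ}, the difficulty is to keep the span delocalized. Each row of an orthonormal basis of the span is a weighted sum of past noise entries, and the weights are square-summable. But the weight given to a sample depends on later observations, so martingale inequalities do not apply. We therefore pass to an auxiliary measure. Under it, all observations are drawn in advance from the Gaussian model, and the samples are then filled in from their conditional laws under $\nu$. The weights are now known in advance, and delocalization follows from Azuma's inequality. The likelihood bound carries this back to the true process. This is done in Section~\ref{sec:main-proof}.

\subsection{Examples}
Theorem~\ref{thm:main} applies to any Gaussian result that is stated in terms of the transcript. We record two families of examples, both immediate.

\subsubsection*{Single-index models}
Spherical SGD with ground truth $\theta_*$ is a projective algorithm of width two.

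\begin{cor}\label{cor:single}
Let $\theta_*$ be a unit vector with $\|\theta_*\|_\infty\le d^{-1/2+o(1)}$, and run spherical SGD from a uniform initialization, with any link function and any step-sizes. If Assumption~\ref{as:noise} holds with $r=2k_*+3$, then the law of $(\langle\theta_\ell,\theta_*\rangle)_{\ell\le d^{k_*-\eps}}$ is within $o(1)$ in total variation of its law under Gaussian data.
\end{cor}

This window contains the upper and the lower bounds of \cite{BGJ21} for information exponent $k_*$. Both therefore hold for such data, and the probability of recovery is the Gaussian one up to $o(1)$.

\subsubsection*{Wide networks}
The widths of the student and the teacher may grow with the dimension, as they do in the work on scaling laws \cite{RNWL25,BEVW25}.

\begin{cor}\label{cor:wide}
Consider a network of any depth with $O(d^{1-\eta})$ first-layer neurons and Gaussian initialization, where $0<\eta<1$. Suppose the labels depend on $O(d^{1-\eta})$ uniformly random directions. If Assumption~\ref{as:noise} and \eqref{eq:how-many} hold, then over $d^s$ steps of online SGD, the joint law of all overlaps, later-layer weights and training losses is within $o(1)$ in total variation of its law under Gaussian data.
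\end{cor}

\subsection{Sharp timescales for plain SGD}\label{subsec:sgd}
At fixed width, Theorem~\ref{thm:main} spends two moments for each factor of $d$. The reason is that a general algorithm can read the fluctuations of $\|Y\|^2$. Plain SGD is almost blind to them, and one moment for each factor of $d$ is enough.

We now work in the setting of \cite{GJ}. Fix $k$ and write $\Theta=(\btheta,V)$, where $\btheta$ is trained and the columns of $V$ are a basis for the span of the class means and ground truth vectors. Thus $\mu^a=\Theta c_a$ for vectors $c_a\in\R^k$ supported on the $V$ block. The loss is
\[
\psi(\Theta^\top X,w;J)+\Lambda\|\btheta\|^2\,,\qquad w\in\R^{k_2}\,,
\]
and $(\btheta,w)$ is trained by online SGD with step-size $\delta$. The function $\psi$, the constant $\Lambda\ge0$, the finitely many $c_a$ and the law of $J$ do not depend on $d$. Let $g\in\R^k$ be the gradient of $\psi$ in $\btheta^\top X$, padded with zeros, and let $g^w=\nabla_w\psi$. The summary statistics are $\bu=(G,w)$.

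\begin{assumption}\label{as:sgd}
The functions $g,g^w$ are Borel and grow at most polynomially in $\Theta^\top X$, locally uniformly in $w$. The initialization is $d^{-1+o(1)}$-delocalized, and $\bu_0$ lies in a fixed compact set $\cK$ on which $G$ is positive definite. The step-size and the number of steps satisfy
\[
\delta=O(1/d)\,,\qquad n\delta^2d\le d^{o(1)}\,.
\]
\end{assumption}

The last condition says that the accumulated gradient noise has norm $d^{o(1)}$. It covers $\delta\asymp1/d$ with $n=d\,\mathrm{polylog}(d)$. It also covers the scaling $\delta\approx d^{-k_*/2}$, $n\approx d^{k_*-1}$ of the search phase. Since $g$ need not be continuous, ReLU networks are allowed.

For a Borel set $\cA$ of finite paths, say that a process \emph{enters} $\cA$ if for some $t\le n$ its path up to time $t$ belongs to $\cA$. Let $\cA^+$ consist of the paths at uniform distance less than $d^{-1/4}$ from a path in $\cA$ of the same length.

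\begin{thm}[Timescales of universality]\label{thm:sgd}
Suppose Assumptions~\ref{as:noise} and~\ref{as:sgd} hold, and fix $\eps\in(0,1/2)$.
\begin{enumerate}
\item If $r\ge4$ and $n\le d^{r-2-\eps}$, then SGD can be coupled with Gaussian SGD so that the following holds with probability $1-o(1)$. For all $\ell\le n$ until $\bar\bu$ leaves $\cK$, the two runs have identical pre-activations $\Theta_{\ell-1}^\top X_\ell$, and $\|\bu_\ell-\bar\bu_\ell\|\le d^{-3/4}$.
\item If $n\le d^{r-1-\eps}$, then for any Borel sets $\cA=\cA_d$ of paths in $\cK$,
\[
\bP(\bar\bu\text{ enters }\cA^+)\le\exp(-d^{1-\eps/2})\quad\Longrightarrow\quad\bP(\bu\text{ enters }\cA)\to0\,.
\]
\end{enumerate}
\end{thm}

The error in part (1) is below the fluctuation scale $d^{-1/2}$. Part (2) says that any Gaussian conclusion that holds with probability $1-e^{-cd}$, and survives small perturbations of the path, remains true for almost $d^{r-1}$ steps. For symmetric noise the two horizons are $d^2$ and $d^3$.

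\begin{prop}\label{prop:sharp}
Suppose $\kappa_r\ne0$. There is a projective algorithm of width one, with $\lambda=1/d$, for which the distance in Theorem~\ref{thm:main} tends to one whenever $n/d^{\lceil r/2\rceil-2}\to\infty$. There is also a model satisfying Assumption~\ref{as:sgd} for which the conclusion of Theorem~\ref{thm:sgd}(1) fails at $n=d^{r-2}$, and that of Theorem~\ref{thm:sgd}(2) fails at $n=d^{r-1}$.
\end{prop}

\subsubsection{Relation to Gaussian equivalence}
Goldt et al.\ \cite{Goldt} conjectured that the pre-activations of a fresh sample stay Gaussian during training. For product data, \cite{GJ} proved this against smooth test functions for $\eps d\log d$ steps. Under our assumptions, Lemma~\ref{lem:sgd-deloc} and Corollary~\ref{cor:edgeworth} give it in total variation, with error $d^{1-r/2+o(1)}$, for $d^{r-1-\eps}$ steps or until $\bu$ leaves $\cK$. On linear timescales our results do not contain those of \cite{GJ}, which allow discrete noise, finitely many moments and degenerate Gram matrices.

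\subsection{The non-universal fluctuations}\label{subsec:corrected}
We now describe what replaces the Gaussian dynamics at $d^{r-2}$ steps. For one step of SGD, let
\[
\zeta=\Theta^\top Y\,,\qquad Z=G^{-1/2}\zeta\,,\qquad N=\|Y\|^2-\|Z\|^2\,,
\]
and let $\Pi$ be the coordinate projection onto the $\btheta$ block. With $g,g^w$ evaluated at $(\zeta+Gc_J,w;J)$, put
\begin{equation}\label{eq:M}
\Xi=-2\Lambda\Pi-(c_J+G^{-1}\zeta)g^\top\,,\qquad M=I+\delta\Xi\,.
\end{equation}
The new parameter is $\Theta M-\delta Y^\perp g^\top$, where $Y^\perp$ is the part of $Y$ orthogonal to the columns of $\Theta$. Hence
\begin{equation}\label{eq:chain}
G\mapsto M^\top GM+\delta^2N\,gg^\top\,,\qquad w\mapsto w-\delta g^w\,,\qquad \Phi\mapsto\Phi M\,.
\end{equation}
Here $\Phi$, started at $\Phi_0=I$, is one additional $k\times k$ statistic. It records how much of the initialization survives. With Gaussian data, $Z\sim\cN(0,I_k)$ and $N\sim\chi^2_{d-k}$ are independent, and we call \eqref{eq:chain} the \emph{Gaussian chain}.

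Let $R$ be a uniformly chosen row of $\sqrt d\,\Theta_0G_0^{-1/2}$, and let $\xi\sim\cN(0,I_k)$ be independent of it. The matrix $\Psi=G_0^{1/2}\Phi G^{-1/2}$ is a contraction by \eqref{eq:chain}. Define the tensors
\begin{equation}\label{eq:predicted}
\mathsf T_a(\Psi)=\E\Big[\big(\Psi^\top R+(I-\Psi^\top\Psi)^{1/2}\xi\big)^{\otimes a}\Big]\,,\qquad \He_a(z)=\E\big[(z+\mathrm i\xi)^{\otimes a}\big]\,.
\end{equation}
The first is a polynomial in $\Psi$ whose coefficients are moments of $R$. The second is the Hermite tensor.

\begin{defn}\label{def:corrected}
The \emph{corrected chain} is the Markov chain \eqref{eq:chain} on $(G,w,\Phi)$ in which $J$, $Z$ and $\chi\sim\chi^2_{d-k}$ are drawn independently, $Z$ has density with respect to $\cN(0,I_k)$ proportional to
\[
\Big(1+\frac{\kappa_r\,d^{1-r/2}}{r!}\langle\mathsf T_r(\Psi),\He_r(z)\rangle\Big)_+\,,
\quad\text{and}\quad
N=\Big(\chi+\frac{\kappa_r\,d^{2-r/2}}{(r-2)!}\langle\mathsf T_{r-2}(\Psi),\He_{r-2}(Z)\rangle\Big)_+\,.
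\]
\end{defn}

\begin{thm}[Effective dynamics for non-Gaussian data]\label{thm:corrected}
Suppose Assumptions~\ref{as:noise} and~\ref{as:sgd} hold, and $n\le d^{r-3/2-\eps}$ for some $\eps\in(0,1/2)$. Then the conclusion of Theorem~\ref{thm:sgd}(1) holds with the corrected chain in place of Gaussian SGD.
\end{thm}

Thus the dynamics still close on finitely many statistics after universality has failed, and $\nu$ enters only through $\kappa_r$. We do not claim that the exponent $r-3/2$ is optimal.

Taking $r=3$ identifies the diffusive limit. Let $\delta=c_{\LR}/d$ with $c_{\LR}>0$, and define
\[
F=\big(\Xi^\top G+G\,\Xi+c_{\LR}\,gg^\top,\ -g^w\big)\,,\qquad\mathbf h(\bu)=\bar\E F\,,
\]
where $\bar\E$ averages over $J$ and $Z\sim\cN(0,I_k)$. The ballistic ODE is $d\bu_t=\mathbf h(\bu_t)\,dt$.

\begin{thm}[Diffusive limit]\label{thm:sde}
Suppose Assumption~\ref{as:noise} holds with $r=3$ and Assumption~\ref{as:sgd} holds. Suppose also that $g,g^w$ are $C^1$ in $w$, with derivatives obeying the same growth bound. Let $\bu_*=(G_*,w_*)$ be a zero of $\mathbf h$ with $G_*$ positive definite. Assume that $\sqrt d(\bu_0-\bu_*)$, $\E R$ and $\E R^{\otimes3}$ converge. Then $\sqrt d(\bu_{\lfloor t/\delta\rfloor}-\bu_*)$ converges weakly to the solution of
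\[
d\widetilde\bu_t=\big(\nabla\mathbf h(\bu_*)\,\widetilde\bu_t+\kappa_3\mathbf b_t\big)\,dt+\big(c_{\LR}\overline{\Cov}(F)\big)^{1/2}d\mathbf B_t\,,
\]
where
\[
\mathbf b_t=\tfrac16\,\bar\E\big[F\,\langle\mathsf T_3(\Psi_t),\He_3(Z)\rangle\big]+c_{\LR}\,\bar\E\big[(gg^\top,0)\,\langle\mathsf T_1(\Psi_t),Z\rangle\big]\,,\qquad\Psi_t=G_*^{1/2}e^{t\bar\E\Xi}G_*^{-1/2}\,.
\]
All Gaussian averages are taken at $\bu_*$, and $\mathsf T_1,\mathsf T_3$ are formed from the limiting moments of $R$.
\end{thm}

The non-universality found in \cite{GJ} is therefore a deterministic forcing, proportional to the skewness, which remembers the coordinates of the initialization and the ground truth. The volatility is universal.\footnote{The term $c_{\LR}gg^\top$ of $F$ fluctuates on the same scale as the other terms, so it contributes to the volatility even for Gaussian data. It does not appear in the volatility formula of the December 2025 version of \cite{GJ}.} When the third moment vanishes, so is the whole SDE.

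\subsection*{Notation}
An event holds \emph{with overwhelming probability} (w.o.p.) if for every $D$ it fails with probability at most $d^{-D}$ for large $d$. As is customary in random matrix theory, $\xi\prec x$ and $\xi=O_\prec(x)$ mean that $\|\xi\|\le d^\eta x$ w.o.p.\ for every $\eta>0$. Such statements are uniform in suppressed indices, so they survive polynomially large union bounds. By the Marcinkiewicz--Zygmund inequality, $\sum_ia_i\xi_i$ has $L^p$ norm at most $C_p\|a\|$ for independent centered $\xi_i$ with bounded moments of all orders. We use this without comment.

\section{Quantitative universality of delocalized projections}\label{sec:projections}
In this section, we compare what an algorithm sees of one sample under $\nu$ and under $\gamma$. A \emph{frame} is a matrix $Q\in\R^{d\times m}$ with orthonormal columns. Its rows are $Q_i\in\R^m$, and it is \emph{$\lambda$-flat} if $\max_i\|Q_i\|^2\le\lambda$. Write $P=QQ^\top$ and
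\[
Z=Q^\top Y\,,\qquad Y^\perp=Y-QZ\,,\qquad N=\|Y^\perp\|^2\,,\qquad H=(Z,\,d^{-1/2}\|Y\|^2)\,.
\]
We treat two observables $\mathsf O$ together:
\[
\mathsf O=H\ \text{ with }\ e_j=\max_{a+2b\ge j}\lambda^{a/2}d^{-b/2}\,,\qquad\text{and}\qquad \mathsf O=Z\ \text{ with }\ e_j=\lambda^{j/2}\,.
\]
Let $p_Q$ and $\bar p$ be the laws of $\mathsf O$ under $\nu^{\otimes d}$ and $\gamma^{\otimes d}$. The second does not depend on $Q$. Throughout the section, $Q$ is $\lambda$-flat and
\begin{equation}\label{eq:standing}
d\,e_r\le d^{-\eps_0}
\end{equation}
for a fixed $\eps_0>0$. This forces $m/d\le\lambda\le d^{-2/r}$. All estimates are uniform in $Q$, $\lambda$ and $m$ unless stated otherwise. A \emph{hybrid} is a product measure each of whose factors is $\nu$ or $\gamma$.

\subsection{Integration by parts}
We first remove derivatives from test functions. The idea of splitting off a smooth component of $\nu$ and integrating by parts in it is taken from work on central limit theorems in total variation; see \cite{BC16}. We need constants that are independent of $m$. For an entropic central limit theorem in growing dimension, see \cite{BG18}.

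\begin{lem}\label{lem:ibp}
Let $\cJ\subset[d]$ have at most three elements. Let the coordinates of $Y$ outside $\cJ$ have a hybrid law, and freeze those in $\cJ$ at arbitrary values. On an extension of the probability space there is an event $\Omega$, holding w.o.p., with the following property. For any unit vectors $h_1,\dots,h_l\in\R^{m+1}$ there is a random variable $W$ such that $\|W\|_{L^p}\le C_{l,p}$ for all $p<\infty$, and
\[
\E\big[\one_\Omega\,\partial_{h_1}\cdots\partial_{h_l}f(H)\big]=\E[Wf(H)]\qquad\text{for all }f\in C_c^\infty(\R^{m+1})\,.
\]
Neither $\Omega$ nor $W$ depends on the frozen values. The same holds for functions of $Z$ alone.
\end{lem}

\begin{proof}
Choose $x_0\in\R$ and $a_0>0$ so that $\nu$ dominates a multiple of Lebesgue measure on $[x_0-5a_0,x_0+5a_0]$. Let $\varphi$ be the probability density proportional to $\exp(-1/(a_0^2-x^2))$ on $(-a_0,a_0)$. Every derivative of $\log\varphi$ has all moments under $\varphi$, and $(\log\varphi)'$ is centered. For some $p_0>0$, both $\nu$ and $\gamma$ can be sampled as follows. With probability $p_0$, output $\mathsf c+U$, where $\mathsf c$ is uniform on $\{x_0\pm4a_0\}$ and $U\sim\varphi$. Otherwise, sample from a remainder law. Do this independently for each $j\notin\cJ$, and let $\mathcal I$ be the set of indices where the first option is taken.

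Let $Q_{\mathcal I}$ consist of the rows of $Q$ in $\mathcal I$, let $\mathsf c=(\mathsf c_j)_{j\in\mathcal I}$, and let $\Omega$ be the event that
\[
|\mathcal I|\ge p_0d/2\,,\qquad Q_{\mathcal I}^\top Q_{\mathcal I}\succeq\tfrac{p_0}4I_m\,,\qquad\operatorname{dist}(\mathsf c,\operatorname{range}Q_{\mathcal I})\ge2a_0\sqrt{|\mathcal I|}\,.
\]
The first condition holds w.o.p.\ by Hoeffding's inequality. For the second, $Q_{\mathcal I}^\top Q_{\mathcal I}$ is a sum of independent positive semidefinite matrices of norm at most $\lambda$, with mean at least $p_0(1-3\lambda)I_m$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp12} gives failure probability at most $me^{-c/\lambda}$. For the third, given $\mathcal I$ the distance is a convex $1$-Lipschitz function of $\mathsf c$, with mean square at least $16a_0^2(|\mathcal I|-m)$. By Talagrand's inequality \cite{Tal95} its fluctuations are sub-Gaussian with a constant depending only on $a_0$. Since $m=o(d)$, the third condition holds w.o.p.\ as well.

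Work on $\Omega$, and condition on everything except $x=(Y_j)_{j\in\mathcal I}$. This vector has the smooth compactly supported density $\rho(x)=\prod_j\varphi(x_j-\mathsf c_j)$. Let $\mathsf n$ be the unit vector along the component of $\mathsf c$ orthogonal to the range of $Q_{\mathcal I}$. On the support of $\rho$,
\begin{equation}\label{eq:support}
\langle \mathsf n,x\rangle\ge a_0\sqrt{|\mathcal I|}\ge c\sqrt d\,,\qquad\|x\|\le C\sqrt d\,.
\end{equation}
For a unit vector $h=(z,s)$, put $v=Q_{\mathcal I}(Q_{\mathcal I}^\top Q_{\mathcal I})^{-1}z$, so that $\|v\|\le C$, and define the vector field
\[
V_h=\partial_v+\frac{s\sqrt d/2-\langle v,x\rangle}{\langle \mathsf n,x\rangle}\,\partial_{\mathsf n}\,.
\]
Then $V_hZ=z$ and $V_h(d^{-1/2}\|Y\|^2)=s$. Consequently
\[
(\partial_{h_1}\cdots\partial_{h_l}f)(H)=V_{h_1}\cdots V_{h_l}[f(H)]\,.
\]
By \eqref{eq:support}, the coefficient of $\partial_{\mathsf n}$ is bounded, and so are its derivatives of each fixed order along bounded vectors. Integrating by parts $l$ times gives the claimed identity. On $\Omega$, the weight $W$ is a sum of boundedly many terms, each a bounded function times $\rho^{-1}\partial_{v_1}\cdots\partial_{v_q}\rho$ with $q\le l$ and $\|v_i\|\le C$. Off $\Omega$ we set $W=0$.

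Finally, $\rho^{-1}\partial_{v_1}\cdots\partial_{v_q}\rho$ is a fixed polynomial in the sums
\[
\sum_{j\in\mathcal I}\Big(\prod_{i\in S}v_{i,j}\Big)(\log\varphi)^{(|S|)}(U_j)\,,\qquad\emptyset\ne S\subset[q]\,.
\]
For $|S|=1$ the summands are independent and centered, with coefficients bounded in $\ell^2$. For $|S|\ge2$ the coefficients are bounded in $\ell^1$. In both cases the sum is bounded in every $L^p$.
\end{proof}

\subsection{A relative Lindeberg bound}
Say that a signed measure $\pi$ on $\R$ has \emph{order} $j\ge0$ if $|\pi|$ has all moments and $\pi$ annihilates polynomials of degree less than $j$. For instance, $\nu-\gamma$ has order $r$.

\begin{lem}\label{lem:lindeberg}
Let $|\cJ|\le3$, and for $j\in\cJ$ let $\pi_j$ be a signed measure of order $r_j$, taken from a fixed finite list. Let $\Delta$ be the image under $\mathsf O$ of the product of $\bigotimes_{j\in\cJ}\pi_j$ with a hybrid on the other coordinates. Put $e=\prod_{j\in\cJ}e_{r_j}$. For all $\eta,D>0$, all large $d$ and all Borel sets $\cS$,
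\begin{equation}\label{eq:lindeberg}
|\Delta(\cS)|\le d^\eta e\,\bar p(\cS)+d^{-D}\,.
\end{equation}
\end{lem}

\begin{proof}
Fix a small $\eta$. Consider the product laws in which at most three coordinates are frozen at values in $[-d^\eta,d^\eta]$ and the others have a hybrid law. Let $\mathsf s(\cS)$ be the supremum of the probability of $\{\mathsf O\in\cS\}$ over these laws. We first show that
\begin{equation}\label{eq:lindeberg-sup}
|\Delta(\cS)|\le d^{C\eta}e\,\mathsf s(\cS)+d^{-D}\,,
\end{equation}
where $C$ depends only on the orders.

Let $f\in C_c^\infty$ with $|f|\le1$. Up to an error smaller than any power of $d$, the integral $\int f\,d\Delta$ equals $\int \mathsf f\,d\bigotimes_j\pi_j$, where $\mathsf f(y)=\E[\one_\Omega f(\mathsf O)]$ with the coordinates in $\cJ$ frozen at $y$. In each variable with $r_j\ge1$, Taylor's formula gives
\[
\int \mathsf f\,d\pi_j=\int\!\!\int_0^1\frac{(1-t)^{r_j-1}}{(r_j-1)!}\,y_j^{r_j}\,(\partial_j^{r_j}\mathsf f)(ty_j)\,dt\,\pi_j(dy_j)\,.
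\]
The coordinate $y_j$ enters $H$ through the shift $(y_jQ_j,\,d^{-1/2}y_j^2)$. Therefore $\partial_j^{r_j}$ acts on $f(H)$ as a finite sum of operators $\partial_{(Q_j,0)}^a(d^{-1/2}\partial_{m+1})^b$ with $a+2b\ge r_j$, whose coefficients are monomials in $y_j$. When $\mathsf O=Z$, only $a=r_j$, $b=0$ occurs. Lemma~\ref{lem:ibp} now bounds each resulting term by $e\,\E|Wf(\mathsf O)|$ times a polynomial in the $|y_j|$.

The part of the integral where $|W|>d^\eta$ or some $|y_j|>d^\eta$ is smaller than any power of $d$. What remains is at most $d^{C\eta}e\int|f|\,d\mathsf m$. Here $\mathsf m$ is a mixture, not depending on $f$, of the laws of $\mathsf O$ that appear in the definition of $\mathsf s$. Approximating $\one_\cS$ by such $f$ in $L^1(|\Delta|+\mathsf m)$ proves \eqref{eq:lindeberg-sup}. The same proof applies when some $\pi_j$ are of the form $\delta_y$ (order zero) or $\delta_y-\gamma$ (order one), uniformly in $|y|\le d^\eta$.

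It remains to bound $\mathsf s$. Take any law in its definition, and replace its factors by $\gamma$ one at a time, beginning with the frozen ones. Applying \eqref{eq:lindeberg-sup} to each replacement,
\[
\mathsf s(\cS)\le\bar p(\cS)+d^{C\eta}(3e_1+d\,e_r)\,\mathsf s(\cS)+(d+3)d^{-D}\,.
\]
We have $e_1=\sqrt\lambda\le d^{-1/r}$. By \eqref{eq:standing}, the coefficient of $\mathsf s(\cS)$ on the right is at most $1/2$ when $\eta$ is small. Hence $\mathsf s(\cS)\le2\bar p(\cS)+4d^{1-D}$. Substitute this in \eqref{eq:lindeberg-sup} and rename $\eta$ and $D$.
\end{proof}

We use Lemma~\ref{lem:lindeberg} in the following pointwise form. Taking $\cJ=\emptyset$ shows that whatever holds w.o.p.\ under $\bar p$ also holds w.o.p.\ under $p_Q$. In particular, we may discard a $\bar p$-null set that carries the singular part of $p_Q$. Let $L_Q$ be the density of the absolutely continuous part. For general $\Delta$, apply \eqref{eq:lindeberg} to the sets, off the singular part, where $\pm d\Delta/d\bar p>2d^\eta e$. Each has $\bar p$-measure at most $d^{-D}/e$, and $e\ge d^{-C}$. Thus
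\begin{equation}\label{eq:pointwise}
\frac{d\Delta}{d\bar p}\prec e\qquad\text{under both $\bar p$ and $p_Q$.}
\end{equation}
The estimates in the next two corollaries also hold under both measures. Their statements about $Y^\perp$ are quantitative forms of the approximate linearity of conditional means found by Hall and Li \cite{HL93}.

\begin{cor}\label{cor:first-order}
Let $\mathsf O=H$. Then $L_Q-1\prec\cE_r(\lambda)$, and $\E[Y_i^\perp\mid H]\prec\cE_r(\lambda)$ for all $i\in[d]$.
\end{cor}

\begin{proof}
Recall that $\cE_r(\lambda)=d\,e_r$. With $\pi=\nu-\gamma$,
\begin{equation}\label{eq:telescope}
\nu^{\otimes d}-\gamma^{\otimes d}=\sum_{j=1}^d\nu^{\otimes(j-1)}\otimes\pi\otimes\gamma^{\otimes(d-j)}\,.
\end{equation}
Applying \eqref{eq:pointwise} to each term gives the first claim. Now multiply \eqref{eq:telescope} by $y_i$. The term $j=i$ has order $r-1$, and $e_{r-1}\le\lambda^{-1/2}e_r\le d\,e_r$. Each other term has a factor of order $r$ and a factor of order zero. Since $\bar\E[Y_i\mid H]=\langle Q_i,Z\rangle$, we obtain
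\[
L_Q\,\E[Y_i\mid H]=\langle Q_i,Z\rangle+O_\prec(d\,e_r)\,.
\]
The second claim follows from the first and $\langle Q_i,Z\rangle\prec1$.
\end{proof}

For plain SGD we need one more term of the expansion. Write
\[
\beta=d^{1-r/2}\,,\qquad R_i=\sqrt d\,Q_i\,,\qquad T_a(Q)=\frac1d\sum_iR_i^{\otimes a}\,.
\]

\begin{cor}\label{cor:edgeworth}
Let $\mathsf O=Z$, let $m$ be fixed, and suppose $\max_i\|R_i\|\le K\le d^{1/8}$. For some $C=C(r)$,
\begin{align}
L_Q(Z)&=1+\frac{\kappa_r\beta}{r!}\langle T_r(Q),\He_r(Z)\rangle+O_\prec(K^Cd^{(1-r)/2})\,,\label{eq:edge-density}\\
\E[Y_i^\perp\mid Z]&=O_\prec(K^Cd^{(1-r)/2})\,,\label{eq:edge-mean}\\
d^{-1}\,\E[N-d+m\mid Z]&=\frac{\kappa_r\beta}{(r-2)!}\langle T_{r-2}(Q),\He_{r-2}(Z)\rangle+O_\prec(K^Cd^{(1-r)/2})\,.\label{eq:edge-norm}
\end{align}
\end{cor}

\begin{proof}
Here $\lambda=K^2/d$, and \eqref{eq:standing} holds with $\eps_0=1/8$. The measure $\pi'=\pi-\frac{\kappa_r}{r!}\He_r(y)\,\gamma(dy)$ has order $r+1$. Let $\mathsf U=1+\frac{\kappa_r}{r!}\sum_j\He_r(y_j)$. Applying \eqref{eq:telescope} again to each factor $\nu^{\otimes(j-1)}$, we can write $\nu^{\otimes d}-\mathsf U\,\gamma^{\otimes d}$ as a sum of $d$ terms with one factor $\pi'$ and $\binom d2$ terms with two factors $\pi$. All other factors are $\nu$ or $\gamma$.

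Multiply by $y_i^s$ with $s\in\{0,1,2\}$. This lowers the order of the $i$th factor by at most $s$. By \eqref{eq:pointwise}, the image of the sum has density
\[
O_\prec\big(d\,e_{r+1}+e_{r-1}+d^2e_r^2+d\,e_re_{r-2}\big)=O_\prec(K^{2r}d^{(1-r)/2})\,,
\]
where we used $r\ge3$. That is, for $\xi\in\{1,Y_i,Y_i^2\}$,
\begin{equation}\label{eq:second-order}
L_Q(Z)\,\E[\xi\mid Z]=\bar\E[\xi\,\mathsf U\mid Z]+O_\prec(K^{2r}d^{(1-r)/2})\,.
\end{equation}
Since $Z\prec1$, linearity extends this to $\xi=Y_i^\perp$ and to $\xi=(N-d+m)/d$.

Under the Gaussian law, $Y^\perp\sim\cN(0,I-P)$ is independent of $Z$. Comparing generating functions gives
\[
\mathsf h_{a,j}:=\bar\E[\He_a(Y_j)\mid Z]=\langle Q_j^{\otimes a},\He_a(Z)\rangle\prec K^ad^{-a/2}\,.
\]
Gaussian integration by parts in $Y^\perp$, once and twice respectively, gives
\begin{align*}
\bar\E[Y_i^\perp\He_r(Y_j)\mid Z]&=r\,(I-P)_{ij}\,\mathsf h_{r-1,j}\,,\\
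\bar\E[(N-d+m)\He_r(Y_j)\mid Z]&=r(r-1)(1-P_{jj})\,\mathsf h_{r-2,j}\,.
\end{align*}
Sum over $j$, use $|P_{ij}|\le K^2/d$, and substitute in \eqref{eq:second-order}. The choice $\xi=1$ is \eqref{eq:edge-density}. Dividing the other two identities by $L_Q=1+O_\prec(K^r\beta)$ gives \eqref{eq:edge-mean} and \eqref{eq:edge-norm}.
\end{proof}

\section{Universality of the transcript}\label{sec:main-proof}
In this section, we prove Theorem~\ref{thm:main}. The bound is uniform over algorithms, so we may condition on the seed and take the algorithm to be deterministic.

\subsection{Reduction to a moving frame}
Let $Q_0\in\R^{d\times m}$ be an orthonormal basis of the subspace in Definition~\ref{def:deloc}, so that $k\le m\le\lambda d$. We construct frames $Q_\ell$ with $\Theta_\ell=Q_\ell C_\ell$. Let $Z_\ell,Y_\ell^\perp,N_\ell,H_\ell$ be formed from $Y_\ell$ and $Q_{\ell-1}$. By \eqref{eq:algorithm},
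\[
\Theta_\ell=\big[\,Q_{\ell-1},\ Y_\ell^\perp/\sqrt{N_\ell}\,\big]\begin{pmatrix}C_{\ell-1}A_\ell+Z_\ell b_\ell^\top\\ \sqrt{N_\ell}\,b_\ell^\top\end{pmatrix}.
\]
(If $N_\ell=0$, use any measurably chosen unit vector orthogonal to $Q_{\ell-1}$ as the last column.) The second factor has rank at most $m$. By the Gram--Schmidt procedure, its columns lie in the span of $m$ orthonormal vectors in $\R^{m+1}$ that depend measurably on it. Arrange these as a matrix with upper block $U_\ell\in\R^{m\times m}$ and last row $u_\ell^\top$, and set
\begin{equation}\label{eq:frame}
Q_\ell=Q_{\ell-1}U_\ell+\frac{Y_\ell^\perp}{\sqrt{N_\ell}}\,u_\ell^\top\,,\qquad\text{where}\quad U_\ell^\top U_\ell+u_\ell u_\ell^\top=I\,.
\end{equation}
Since $\Theta_{\ell-1}^\top Y_\ell=C_{\ell-1}^\top Z_\ell$, induction shows that $\cT_\ell$, $C_\ell$, $U_\ell$ and $u_\ell$ are functions of $(H_1,\dots,H_\ell)$. These functions do not depend on $\nu$. With Gaussian data the $H_\ell$ are i.i.d.\ with law $\bar p$. It therefore suffices to compare the law of $(H_\ell)_{\ell\le n}$ with $\bar p^{\otimes n}$.

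Iterating \eqref{eq:frame} up to time $t$ gives
\begin{equation}\label{eq:duhamel}
Q_t=Q_0U_1\cdots U_t+\sum_{\ell\le t}\frac{Y_\ell^\perp}{\sqrt{N_\ell}}\,\mathsf w_{\ell,t}^\top\,,\qquad \mathsf w_{\ell,t}^\top=u_\ell^\top U_{\ell+1}\cdots U_t\,.
\end{equation}
The second identity in \eqref{eq:frame} telescopes to
\begin{equation}\label{eq:weights}
(U_1\cdots U_t)^\top(U_1\cdots U_t)+\sum_{\ell\le t}\mathsf w_{\ell,t}\mathsf w_{\ell,t}^\top=I\,.
\end{equation}
This identity takes the place of Gronwall's inequality.

\subsection{Drawing the observations in advance}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
We may assume $\sqrt n\,\cE_r(\lambda)\le d^{-\eps}$ and $\eps<1$. Then $\lambda\le d^{-2/r}$, and $n\le d^r$ because $\cE_r(\lambda)\ge d^{-r/2}$. Put
\[
\eta=\frac{\eps}{10r}\,,\qquad\lambda'=d^{4\eta}\lambda\,,\qquad x=d^{(2r+1)\eta}\,\cE_r(\lambda)\,.
\]
Then $d^\eta\cE_r(\lambda')\le x$ and $\sqrt n\,x\le d^{-\eps/2}$. Fix a large $D$.

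\smallskip\noindent\emph{Step 1: good observations.}
Let $Q$ be a $\lambda'$-flat frame. The event $\cR=\{\|Y^\perp\|_\infty\le d^\eta\}$ holds w.o.p., since each $Y_i^\perp$ has bounded moments. We claim that there is a set $\cG_Q\subset\R^{m+1}$, of measure at least $1-d^{-D}$ under both $p_Q$ and $\bar p$, on which $p_Q=L_Q\bar p$ and
\begin{equation}\label{eq:good}
|L_Q-1|\le x\,,\qquad\max_i\big|\E[Y_i^\perp\one_\cR\mid H]\big|\le x\,,\qquad N\ge d/2\,.
\end{equation}
Without the factor $\one_\cR$, the first two bounds hold with $x/2$ by Corollary~\ref{cor:first-order}, and the third holds because $N\sim\chi^2_{d-m}$ under $\bar p$. By Markov's inequality, $\E[|Y_i^\perp|\one_{\cR^c}\mid H]\le x/2$ w.o.p.\ under $p_Q$. The same is true under $\bar p$, since $\bar p\le2p_Q$ where $L_Q\ge1/2$. This proves the claim. Densities and conditional laws of probability kernels on Euclidean spaces have jointly measurable versions, so all of this may be taken measurable in $Q$.

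Let $\sigma$ be the first $\ell$ at which one of the following happens, checked in this order:
\[
\text{(i) }H_\ell\notin\cG_{Q_{\ell-1}}\,;\qquad\text{(ii) }\|Y_\ell^\perp\|_\infty>d^\eta\,;\qquad\text{(iii) $Q_\ell$ is not $\lambda'$-flat.}
\]
Define a measure $\bQ$ as follows. First draw $H_1,\dots,H_n$ i.i.d.\ from $\bar p$. Then, successively and until time $\sigma$, draw $Y_\ell$ from the conditional law of $\nu^{\otimes d}$ given that its observation in the frame $Q_{\ell-1}$ equals $H_\ell$. Update the frame by \eqref{eq:frame}.

\smallskip\noindent\emph{Step 2: delocalization under $\bQ$.}
At each step, (i) has conditional probability at most $d^{-D}$. So does (ii), since $\bar p\le2p_Q$ on $\cG_Q$ and $\cR$ holds w.o.p. To treat (iii), condition on the whole sequence $H_1,\dots,H_n$. The matrices $U_\ell$ and the weights $\mathsf w_{\ell,t}$ are now deterministic.

Fix $i\in[d]$. Let $\xi_\ell=\sqrt{d/N_\ell}\,Y_{\ell,i}^\perp$ if $\ell\le\sigma$ and neither (i) nor (ii) happens at step $\ell$, and let $\xi_\ell=0$ otherwise. Then $|\xi_\ell|\le2d^\eta$. By \eqref{eq:good}, the conditional mean $\mathsf m_\ell$ of $\xi_\ell$ given $Y_1,\dots,Y_{\ell-1}$ satisfies $|\mathsf m_\ell|\le2x$.

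By \eqref{eq:weights}, the matrix with columns $(\mathsf w_{\ell,t})_{\ell\le t}$ has operator norm at most one. Hence
\[
\Big\|\sum_{\ell\le t}\mathsf m_\ell\mathsf w_{\ell,t}\Big\|\le2\sqrt n\,x\le1\,.
\]
Each of the $m$ rows of that matrix has norm at most one. Azuma's inequality, applied to each coordinate, shows that w.o.p.
\[
\Big\|\sum_{\ell\le t}(\xi_\ell-\mathsf m_\ell)\mathsf w_{\ell,t}\Big\|\le\sqrt m\,d^\eta\log d\,,
\]
simultaneously for all $t\le n$ and $i\in[d]$. Suppose that this event holds and that $\sigma=t$ because of (iii). By \eqref{eq:duhamel} and $1\le m\le\lambda d$, every row of $Q_t$ has norm at most
\[
\sqrt\lambda+d^{-1/2}\big(1+\sqrt m\,d^\eta\log d\big)\le\sqrt\lambda\,(2+d^\eta\log d)<\sqrt{\lambda'}\,.
\]
This is a contradiction. Therefore $\bQ(\sigma\le n)\le3nd^{-D}$.

\smallskip\noindent\emph{Step 3: change of measure.}
Let $\mathsf l_\ell=L_{Q_{\ell-1}}(H_\ell)\one\{H_\ell\in\cG_{Q_{\ell-1}}\}$ for $\ell\le\sigma$, let $\mathsf l_\ell=1$ afterwards, and let $\mathsf L=\prod_{\ell\le n}\mathsf l_\ell$. The true law $\bP$ and the law $\bQ$ use the same conditional law for $Y_\ell$ given $H_\ell$ and the past. Hence $d\bP=\mathsf L\,d\bQ$ on $\{\sigma>n\}$.

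Under $\bQ$, the observation $H_\ell$ is independent of $(H_j,Y_j)_{j<\ell}$. Given this past, $\mathsf l_\ell$ has mean in $[1-d^{-D},1]$, and $(\mathsf l_\ell-1)^2$ has mean at most $x^2+d^{-D}$. Thus, for $D$ large,
\[
\E_\bQ(\mathsf L-1)^2\le(1+x^2+d^{-D})^n-2(1-d^{-D})^n+1\le4nx^2\,.
\]
For any event $\cS$ determined by $(H_\ell)_{\ell\le n}$, it follows that
\[
\bP(\cS,\ \sigma>n)=\E_\bQ\big[\mathsf L\,\one_\cS\one_{\sigma>n}\big]\ge\bar p^{\otimes n}(\cS)-3nd^{-D}-2\sqrt n\,x\ge\bar p^{\otimes n}(\cS)-d^\eps\sqrt n\,\cE_r(\lambda)\,.
\]
Taking the supremum over $\cS$ bounds the total variation distance. Taking $\cS$ to be the whole space bounds $\bP(\sigma\le n)$, which gives the delocalization statement.
\end{proof}

\section{The coordinates of the parameter under SGD}\label{sec:coordinates}
We now turn to plain SGD. Corollary~\ref{cor:edgeworth} shows that its departure from the Gaussian dynamics is governed by the tensors $T_a$ of the frame $Q_\ell=\Theta_\ell G_\ell^{-1/2}$. In this section, we show that this frame stays flat and that its tensors are given by \eqref{eq:predicted}. The idea of following the empirical law of the coordinates appears, on linear timescales, in \cite{WML17}.

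Assumptions~\ref{as:noise} and~\ref{as:sgd} are in force, and $n\le d^{r-1-\eps}$. Put
\[
s=\delta\sqrt d\,,\qquad\varrho=d^{-1/2}+\sqrt n\,d^{(1-r)/2}\,.
\]
Then $s=O(d^{-1/2})$, $ns^2\le d^{o(1)}$ and $\varrho\le2d^{-\eps/2}$. Fix any compact set containing $\cK$ on which $G$ is positive definite. All processes are stopped when $\bu$ leaves it, or at time $n$ if that comes first. Since $Z_\ell,g_\ell\prec1$, the increments of $\bu$ are $O_\prec(1/d)$. Hence w.o.p.\ $G$ and $G^{-1}$ are bounded up to and including the stopping time.

Let $\cF_\ell$ be the natural filtration, and let $\E_\ell$ denote expectation given $(\cF_{\ell-1},J_\ell,Z_\ell)$. We will repeatedly use the following bound. If $\xi_\ell$ is $\cF_\ell$-measurable and $\E(\xi_\ell/a)^2\le d^C$, then
\begin{equation}\label{eq:martingale}
\xi_\ell\prec a\ \text{ and }\ \E_\ell\xi_\ell\prec b\qquad\Longrightarrow\qquad\max_{t\le n}\Big|\sum_{\ell\le t}\xi_\ell\Big|\prec\sqrt n\,a+nb\,.
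\end{equation}
To prove it, truncate $\xi_\ell$ at $d^\eta a$ and apply Azuma's inequality. By the Cauchy--Schwarz and Markov inequalities, w.o.p.\ the truncation changes each conditional mean by at most $a/n$.

Recall that $\Theta_\ell=\Theta_{\ell-1}M_\ell-\delta Y_\ell^\perp g_\ell^\top$. Define
\[
U_\ell=G_{\ell-1}^{1/2}M_\ell G_\ell^{-1/2}\,,\qquad v_\ell=-s\,G_{\ell-1}^{-1/2}(M_\ell^\top)^{-1}g_\ell\,.
\]
We set $v_\ell=0$ when $\|M_\ell-I\|>1/2$, which w.o.p.\ never happens. Then $v_\ell\prec s$, and $v_\ell$ is determined by $(\cF_{\ell-1},J_\ell,Z_\ell)$. The rows $R_i(\ell)$ of $\sqrt d\,Q_\ell$ satisfy
\begin{equation}\label{eq:rows}
R_i(\ell)=U_\ell^\top\big(R_i(\ell-1)+Y_{\ell,i}^\perp v_\ell\big)\,,\qquad U_\ell^\top\big(I+d^{-1}N_\ell\,v_\ell v_\ell^\top\big)U_\ell=I\,.
\end{equation}
The second identity expresses $Q_\ell^\top Q_\ell=I$, and it shows that $U_\ell$ is a contraction. Note also that $U_1\cdots U_\ell=\Psi_\ell$, the matrix $\Psi$ of Section~\ref{subsec:corrected}.

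\begin{lem}\label{lem:sgd-deloc}
We have $\max_{i,\ell}\|R_i(\ell)\|\prec1$.
\end{lem}

\begin{proof}
Let $K=d^\eta$, where $\eta$ is so small that $K\le d^{1/8}$ and $K^C\varrho\le1$, with $C$ from Corollary~\ref{cor:edgeworth}. Stop the process also when some $\|R_i(\ell)\|$ exceeds $K$. By \eqref{eq:rows},
\[
\|R_i(t)\|^2\le\|R_i(0)\|^2+\sum_{\ell\le t}2\langle R_i(\ell-1),v_\ell\rangle Y_{\ell,i}^\perp+\sum_{\ell\le t}\|v_\ell\|^2(Y_{\ell,i}^\perp)^2\,.
\]
The first term is $d^{o(1)}$, and the last is $O_\prec(ns^2)=O_\prec(1)$. By \eqref{eq:edge-mean}, the middle sum satisfies the hypotheses of \eqref{eq:martingale} with $a=Ks$ and $b=K^{C+1}s\,d^{(1-r)/2}$. It is therefore $O_\prec(K+K^{C+1}\varrho)$. Thus $\|R_i(t)\|^2\prec K$, and w.o.p.\ the level $K^2$ is never reached. Since $\eta$ can be arbitrarily small, the claim follows.
\end{proof}

From now on we use Corollary~\ref{cor:edgeworth} without the factors $K^C$.

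\begin{lem}\label{lem:tensors}
For each fixed $a$, we have $\max_\ell\|T_a(Q_\ell)-\mathsf T_a(\Psi_\ell)\|\prec\varrho$.
\end{lem}

\begin{proof}
Moments are fixed linear combinations of Hermite moments, so we consider
\[
\mathsf H_\ell=\frac1d\sum_i\He_a(R_i(\ell))\,.
\]
By the formula for $\He_a$ in \eqref{eq:predicted}, the $a$th Hermite moment of $\Psi^\top R+(I-\Psi^\top\Psi)^{1/2}\xi$ is $(\Psi^\top)^{\otimes a}\mathsf H_0$. It suffices to show that
\[
\mathsf D_\ell:=\mathsf H_\ell-(\Psi_\ell^\top)^{\otimes a}\mathsf H_0\prec\varrho\,.
\]

By the second identity in \eqref{eq:rows}, a standard Gaussian vector can be written as $U_\ell^\top(\xi+\sqrt{N_\ell/d}\;\xi'v_\ell)$, with $\xi\sim\cN(0,I_k)$ and $\xi'\sim\gamma$ independent. Use this representation in the definition of $\He_a(R_i(\ell))$ and expand. We obtain $\mathsf H_\ell=(U_\ell^\top)^{\otimes a}(\mathsf H_{\ell-1}+\mathsf X_\ell)$, where $\mathsf X_\ell=\sum_{j=1}^a\mathsf X_\ell^{(j)}$ and
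\[
\mathsf X_\ell^{(j)}=\binom aj\frac1d\sum_iq_j(Y_{\ell,i}^\perp)\,\Sym\big[\He_{a-j}(R_i(\ell-1))\otimes v_\ell^{\otimes j}\big]\,,\qquad q_j(y)=\E_{\xi'}\big(y+\mathrm i\sqrt{N_\ell/d}\;\xi'\big)^j.
\]
Both $Y_{\ell,i}^\perp-Y_{\ell,i}$ and $N_\ell/d-1$ are $O_\prec(d^{-1/2})$. Hence $q_j(Y_{\ell,i}^\perp)=\He_j(Y_{\ell,i})+O_\prec(d^{-1/2})$. For $j=1,2$ the variables $\He_j(Y_{\ell,i})$ are independent and centered, so $\mathsf X_\ell^{(j)}\prec s^jd^{-1/2}$. For $j\ge3$ we have $\mathsf X_\ell^{(j)}\prec s^3=O(s^2d^{-1/2})$. Moreover $q_1(y)=y$, so \eqref{eq:edge-mean} gives $\E_\ell\mathsf X_\ell^{(1)}\prec s\,d^{(1-r)/2}$.

Since $U_\ell$ is a contraction, $\|\mathsf D_\ell\|\le\|\mathsf D_{\ell-1}+\mathsf X_\ell\|$ in the Hilbert--Schmidt norm. Therefore
\[
\|\mathsf D_t\|^2\le\sum_{\ell\le t}\big(2\langle\mathsf D_{\ell-1},\mathsf X_\ell\rangle+\|\mathsf X_\ell\|^2\big)\,.
\]
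Stop when $\|\mathsf D_\ell\|$ exceeds $x=d^\eta\varrho$. Apply \eqref{eq:martingale} to the terms containing $\mathsf X^{(1)}_\ell$ linearly, and bound the rest in absolute value. This gives
\[
\|\mathsf D_t\|^2\prec x\big(\sqrt n\,s\,d^{-1/2}+ns\,d^{(1-r)/2}+ns^2d^{-1/2}\big)+ns^2d^{-1}\prec x\varrho=d^{-\eta}x^2\,.
\]
So w.o.p.\ the level $x$ is never reached.
\end{proof}

\section{Effective dynamics for SGD with non-Gaussian data}\label{sec:coupling}
In this section, we prove Theorems~\ref{thm:sgd}, \ref{thm:corrected} and~\ref{thm:sde}. The idea is to feed the true pre-activations into the finite-dimensional chain. The two processes then use the same gradients, so an instability of the dynamics cannot drive them apart. The cost of doing so is paid in the likelihood ratio.

\begin{proof}[\textbf{\emph{Proof of Theorems~\ref{thm:sgd} and~\ref{thm:corrected}}}]
In what follows, ``the chain'' is either the Gaussian chain or the corrected chain. Let $\chi_\ell\sim\chi^2_{d-k}$ be independent of everything else, and add them to the filtration. Define a \emph{shadow} $(\hat G,\hat w,\hat\Phi)$, with the same initial state as SGD, by running \eqref{eq:M}--\eqref{eq:chain} with the true $J_\ell$ and $\zeta_\ell=\Theta_{\ell-1}^\top Y_\ell$. In place of $N_\ell$, use the value $\hat N_\ell$ that the chain prescribes from its own state, $\chi_\ell$ and $\hat Z_\ell=\hat G_{\ell-1}^{-1/2}\zeta_\ell$.

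Choose compact sets $\cK\subset\cK_1\subset\cK_2$, each inside the interior of the next, on which $G$ is positive definite. Let $\tau$ be the exit time of $\hat\bu=(\hat G,\hat w)$ from $\cK_1$. In Steps 1 and 2 we stop at $n\wedge\tau$, or when $\bu$ leaves $\cK_2$.

\smallskip\noindent\emph{Step 1: the shadow stays close.}
Write $A=I-2\Lambda\delta\Pi-\delta c_Jg^\top$. The first update in \eqref{eq:chain} is
\[
G\mapsto A^\top GA-\delta\big(A^\top\zeta g^\top+g\zeta^\top A\big)+\delta^2\big(N+\zeta^\top G^{-1}\zeta\big)gg^\top\,.
\]
Let $\Delta_\ell=G_\ell-\hat G_\ell$. We claim that $\hat w_\ell=w_\ell$ and that $\Delta_\ell$ is supported on the $\btheta\btheta$ block. Suppose this holds at time $\ell-1$. Then $\Delta_{\ell-1}c_J=0$, so the two processes have the same pre-activations $\zeta+Gc_J$. Hence they have the same $g$, $g^w$ and $A$, and
\begin{equation}\label{eq:Delta}
\Delta_\ell=(1-2\Lambda\delta)^2\Delta_{\ell-1}+\delta^2\Big(N_\ell-\hat N_\ell+\zeta_\ell^\top\big(G_{\ell-1}^{-1}-\hat G_{\ell-1}^{-1}\big)\zeta_\ell\Big)g_\ell g_\ell^\top\,.
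\end{equation}
This proves the claim by induction.

Since $\hat\Psi=G_0^{1/2}\hat\Phi\hat G^{-1/2}$ is a contraction, $\|\mathsf T_a(\hat\Psi)\|\le d^{o(1)}$. Thus $N_\ell-\hat N_\ell\prec\sqrt d$. Suppose that $\E_\ell[N_\ell-\hat N_\ell]\prec d\,x$ for some deterministic $x$. Solve \eqref{eq:Delta} and apply \eqref{eq:martingale} for each terminal time, noting that the weights $(1-2\Lambda\delta)^{2(t-\ell)}$ are deterministic and at most one. This gives
\[
\max_\ell\|\Delta_\ell\|\prec\delta^2\sqrt{nd}+n\delta^2d\,x+n\delta^2\max_\ell\|\Delta_\ell\|\,.
\]
Since $n\delta^2\le d^{-1+o(1)}$, the last term can be absorbed, and
\begin{equation}\label{eq:Delta-bound}
\max_\ell\|\Delta_\ell\|\prec\delta+x\,.
\end{equation}
By \eqref{eq:edge-norm}, we may take $x=\beta$ for either chain. In particular, w.o.p.\ $\bu$ does not leave $\cK_2$ by time $n\wedge\tau$.

\smallskip\noindent\emph{Step 2: a better bound for the corrected chain.}
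We have $M_\ell-\hat M_\ell\prec\delta\|\Delta_{\ell-1}\|$ and
\[
\Phi_t-\hat\Phi_t=\sum_{\ell\le t}\hat\Phi_{\ell-1}(M_\ell-\hat M_\ell)M_{\ell+1}\cdots M_t\,.
\]
The factor $\hat\Phi_{\ell-1}$ is bounded because $\hat\Psi_{\ell-1}$ is a contraction. The product $M_{\ell+1}\cdots M_t=G_\ell^{-1/2}U_{\ell+1}\cdots U_tG_t^{1/2}$ is bounded for the same reason. Hence
\[
\Phi_t-\hat\Phi_t\prec n\delta(\delta+\beta)\prec\varrho\,.
\]
It follows that $\Psi_t-\hat\Psi_t\prec\varrho$. Since $\mathsf T_a$ is a polynomial with coefficients of size $d^{o(1)}$, Lemma~\ref{lem:tensors} gives
\begin{equation}\label{eq:tensor-shadow}
T_a(Q_\ell)-\mathsf T_a(\hat\Psi_\ell)\prec\varrho\,.
\end{equation}
Also $\hat Z_\ell-Z_\ell\prec\varrho$. Comparing \eqref{eq:edge-norm} with Definition~\ref{def:corrected}, we may now take $x=\beta\varrho$ in \eqref{eq:Delta-bound}. To summarize,
\begin{equation}\label{eq:shadow}
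\max_{\ell\le n\wedge\tau}\|\bu_\ell-\hat\bu_\ell\|\prec\vartheta\,,\qquad\vartheta=\begin{cases}\delta+\beta&\text{for the Gaussian chain,}\\ \delta+\beta\varrho&\text{for the corrected chain.}\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 3: the law of the shadow.}
The stopped shadow is a function of the inputs $(J_\ell,\zeta_\ell,\chi_\ell)_{\ell\le n\wedge\tau}$, and the stopped chain is the same function of its own inputs. Only the conditional law of $\zeta_\ell$ differs. For SGD it is the image $\mathsf p_\ell$ of $p_{Q_{\ell-1}}$ under $G_{\ell-1}^{1/2}$. For the chain it is the image $\mathsf q_\ell$ under $\hat G_{\ell-1}^{1/2}$ of the prescribed law of $Z$, which depends only on earlier inputs. For $\ell\le\tau$, let $\mathsf l_\ell$ be the density with respect to $\mathsf p_\ell$ of the absolutely continuous part of $\mathsf q_\ell$, evaluated at $\zeta_\ell$. Let $\mathsf l_\ell=1$ afterwards. Integrating out the inputs from last to first, we find that for any event $\cS$ about the inputs,
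\begin{equation}\label{eq:lower}
\bP_{\mathrm{chain}}(\cS)\ge\E\Big[\one_\cS\prod_{\ell\le n}\mathsf l_\ell\Big]\,.
\end{equation}

Fix $\eta,D>0$, with $\eta$ small. We claim that w.o.p.\ over the past, there is a set of measure at least $1-d^{-D}$ under both $\mathsf p_\ell$ and $\mathsf q_\ell$, on which the two laws have densities whose ratio is within $d^\eta\vartheta$ of one. Indeed, the centered Gaussian densities with covariances $G_{\ell-1}$ and $\hat G_{\ell-1}$ have log-ratio $O(\|\Delta_{\ell-1}\|(1+\|\zeta\|^2))$. For the Gaussian chain, the remaining factor is $1+O_\prec(\beta)$ by \eqref{eq:edge-density}. For the corrected chain, it is $1+O_\prec(\beta\varrho)$ by \eqref{eq:edge-density} and \eqref{eq:tensor-shadow}, since the normalizing constant in Definition~\ref{def:corrected} differs from one by less than any power of $d$. The exceptional sets are negligible under $\cN(0,G_{\ell-1})$ and $\mathsf p_\ell$. They are then negligible under $\mathsf q_\ell$, whose density with respect to $\cN(0,G_{\ell-1})$ is bounded in $L^2$.

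Restricted to this set, $\mathsf l_\ell-1$ has conditional mean $O(d^{-D})$, and $\log\mathsf l_\ell=\mathsf l_\ell-1+O(d^{2\eta}\vartheta^2)$. By Azuma's inequality, $\sum_\ell\log\mathsf l_\ell\prec\sqrt n\,\vartheta+n\vartheta^2$. With \eqref{eq:lower}, this shows that for every $\eta>0$, uniformly in $\cS$,
\begin{equation}\label{eq:transfer}
\bP(\cS)\le\exp\Big(d^\eta\big(\sqrt n\,\vartheta+n\vartheta^2\big)\Big)\,\bP_{\mathrm{chain}}(\cS)+o(1)\,.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
In Theorem~\ref{thm:sgd}(1), we have $\vartheta=O(1/d)$ and $n\vartheta^2=O(d^{-\eps})$. In Theorem~\ref{thm:corrected}, we have $\varrho\le2d^{-1/4-\eps/2}$, so $\vartheta=O(d^{-3/4-\eps/2})$ and $n\vartheta^2=O(d^{-2\eps})$. In both cases \eqref{eq:transfer} shows that the inputs of the shadow and of the chain are within $o(1)$ in total variation. They can therefore be coupled to agree with probability $1-o(1)$, and \eqref{eq:shadow} gives both statements.

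For Theorem~\ref{thm:sgd}(2), use the Gaussian chain. Then $\vartheta=O(d^{-1/2})$ and $n\vartheta^2=O(d^{1-\eps})$. Suppose the path of $\bu$ up to time $t$ belongs to $\cA$. It then lies in $\cK$. By \eqref{eq:shadow}, outside an event of probability $o(1)$, we have $\tau>t$ and the path of $\hat\bu$ up to time $t$ belongs to $\cA^+$. Apply \eqref{eq:transfer} with $\eta<\eps/2$ to the event that the shadow enters $\cA^+$ before $\tau$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:sde}}}]
Fix a time horizon $T$, and take $\cK$ to be a neighborhood of $\bu_*$. Theorem~\ref{thm:corrected} applies with $n=\lceil T/\delta\rceil$, and its error is $o(d^{-1/2})$. It therefore suffices to prove the claim for the corrected chain.

Consider the Markov chain $(\widetilde\bu,\Phi)$, where $\widetilde\bu=\sqrt d(\bu-\bu_*)$. By \eqref{eq:chain}, one step changes $\Phi$ by $\delta\Phi\,\Xi$ and changes $\bu$ by
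\[
\delta F+\delta c_{\LR}(N/d-1)\,(gg^\top,0)+\delta^2(\Xi^\top G\,\Xi,0)\,.
\]
Take expectations according to Definition~\ref{def:corrected} with $r=3$. The positive parts contribute less than any power of $d$. The mean increment of $\widetilde\bu$, divided by $\delta$, is
\[
\sqrt d\,\mathbf h(\bu)+\frac{\kappa_3}6\,\bar\E\big[F\langle\mathsf T_3(\Psi),\He_3(Z)\rangle\big]+\kappa_3c_{\LR}\,\bar\E\big[(gg^\top,0)\langle\mathsf T_1(\Psi),Z\rangle\big]+O(d^{-1/2})\,.
\]
Its covariance, divided by $\delta$, is $c_{\LR}\overline{\Cov}(F)+o(1)$. The mean increment of $\Phi$, divided by $\delta$, is $\Phi\,\bar\E\Xi+o(1)$, and its covariance is $O(\delta^2)$. All fourth moments of increments are $O(\delta^2)$. These estimates are uniform for $(\widetilde\bu,\Phi)$ in compact sets.

Under $\bar\E$, given $J$, the pre-activation vector has law $\cN(Gc_J,G)$, whose density is smooth in $G$. Together with the regularity in $w$, this shows that all the Gaussian averages above are $C^1$ functions of $\bu$ near $\bu_*$. In particular, $\sqrt d\,\mathbf h(\bu)\to\nabla\mathbf h(\bu_*)\widetilde\bu$ locally uniformly. The limiting system consists of $\Phi_t=e^{t\bar\E\Xi}$ and the linear SDE in the statement, so its martingale problem is well posed.

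We conclude by the diffusion approximation theorem \cite[Theorem 11.2.3]{SV}. It states that Markov chains converge weakly when their rescaled drifts and covariances converge locally uniformly to the continuous coefficients of a well-posed martingale problem, and the rate of macroscopic jumps vanishes. The last condition follows from the fourth moment bound.
\end{proof}

\section{Sharpness of the timescales}\label{sec:sharp}
We end by showing that the exponents cannot be improved. Both examples rest on one observation. If $f$ is a polynomial of degree at most $r$ in $Y$, and $f_i$ is its coefficient of $Y_i^r$, then by independence and moment matching,
\begin{equation}\label{eq:gap}
\E f-\bar\E f=\kappa_r\sum_if_i\,.
\end{equation}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:sharp}}}]
Let $\theta_*=d^{-1/2}\one$ and $Z=\langle\theta_*,Y\rangle$. For the first claim, take the algorithm that holds $\theta_*$ fixed. Write $r=a+2b$ with $a\in\{0,1\}$. The transcript determines $n$ independent copies of
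\[
Z^a\big(d^{-1/2}(\|Y\|^2-d)\big)^b\,.
\]
This statistic has bounded variance under both laws. By \eqref{eq:gap}, its two means differ by $\kappa_rd^{1-\lceil r/2\rceil/2}$. By Chebyshev's inequality, the sample mean separates the two laws when $n/d^{\lceil r/2\rceil-2}\to\infty$.

For the second claim, take centered data and the loss $-\langle\theta,X\rangle\,\He_{r-1}(\langle\theta_*,X\rangle)$. Let $\theta_0$ be a unit vector orthogonal to $\theta_*$ with entries $O(d^{-1/2})$. For $n\ge d$, let $\delta=(nd)^{-1/2}$. Then Assumption~\ref{as:sgd} holds, and
\[
\langle\theta_t,\theta_*\rangle=\delta\sum_{\ell\le t}\xi_\ell\,,\qquad\xi_\ell=Z_\ell\,\He_{r-1}(Z_\ell)\,.
\]
The $\xi_\ell$ are i.i.d.\ with bounded moments. They are centered under $\gamma$, and by \eqref{eq:gap} they have mean $\kappa_rd^{1-r/2}$ under $\nu$.

The component $\theta_t^\perp$ of $\theta_t$ orthogonal to $\theta_*$ is a martingale under both laws, by exchangeability of the coordinates. In the expansion of $\|\theta_t^\perp\|^2$, the cross terms form a martingale of variance $O(n\delta^2)=o(1)$, and the squared increments obey the law of large numbers. Hence $\|\theta^\perp_t\|^2=1+(r-1)!\,t/n+o(1)$ in probability, uniformly in $t\le n$. For $n\le d^{r-1}$, both runs therefore stay, with probability $1-o(1)$, in a fixed compact set $\cK$ on which $G$ is positive definite.

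Take $n=d^{r-2}$. By the central limit theorem, $\sqrt d\,\langle\theta_n,\theta_*\rangle$ converges to a normal law with mean $\kappa_r$ under $\nu$, and with mean zero under $\gamma$. This rules out the coupling of Theorem~\ref{thm:sgd}(1).

Now take $n=d^{r-1}$, and let $\cA$ be the set of paths in $\cK$ up to time $n$ whose final overlap has modulus at least $|\kappa_r|/2$. Under $\nu$ the final overlap tends to $\kappa_r$, so $\bu$ enters $\cA$ with probability $1-o(1)$. Under $\gamma$, entering $\cA^+$ requires $|\sum_{\ell\le n}\xi_\ell|\ge|\kappa_r|d^{r/2}/4$. Except with probability $2ne^{-d/2}$, each $\xi_\ell$ equals $\xi_\ell'=\xi_\ell\one\{|Z_\ell|\le\sqrt d\}$. The variable $\xi'_\ell$ has exponentially small mean, and $|\xi'_\ell|\le Cd^{r/2-1}(1+Z_\ell^2)$. So for $z=\pm c_0d^{1-r/2}$ with $c_0$ small, $\bar\E e^{z\xi_\ell'}\le e^{Cz^2}$. Chernoff's bound gives
\[
\bP(\bar\bu\text{ enters }\cA^+)\le2ne^{-d/2}+2\exp\big(-c_0|\kappa_r|d/4+Cc_0^2d\big)\le e^{-cd}\,.
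\]
Thus the implication in Theorem~\ref{thm:sgd}(2) fails.
\end{proof}

\end{document}
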